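\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\bt}{\boldsymbol\tau}
\newcommand{\Csd}{C_{\rm sd}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{A Short Proof of the Joint-Kernel Criterion\\
for Parameter-Robust Subspace Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bhattacharjee proved that an exact additive subspace-correction preconditioner
is robust in the weights of several semidefinite penalties if and only if its
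subspaces decompose every joint kernel of those penalties.  This paper gives a
shorter and more elementary proof in the same generality.  For one fixed
vector, the kernel condition immediately gives an estimate valid for all
weights.  Finitely many fixed vectors suffice, because a greedy subtraction
writes any other vector as a combination of them without cancellation.  The
weights are never ordered, and no linear splitting operator is constructed.
The argument also gives each vector a single decomposition that is stable for
all weights.  A separate short argument recovers the exact rate of
deterioration when the criterion fails.
\end{abstract}

\section{Introduction}\label{sec:introduction}

Penalty and augmented-Lagrangian methods add large semidefinite terms to a
positive definite operator.  A vector in the kernel of such a term keeps its
energy as the weight grows.  A subspace-correction method can handle that
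vector well only if it splits into local pieces that also lie in the kernel.

With $m$ independent weights, any subset $J$ of them may grow, and the relevant
space is then the joint kernel $\N_J$ of the penalties in $J$.
Bhattacharjee~\cite[Theorem~7]{bhattacharjee} showed that, on a fixed
finite-dimensional space, the exact additive preconditioner has bounded
condition number over all nonnegative weights precisely when every $\N_J$
splits locally.  The difficulty lies in sufficiency.  For three or more
penalties there may be no linear splitting that respects all the kernels, and
the proof in~\cite{bhattacharjee} therefore builds one splitting for each of
the $m!$ orderings of the weights.

This difficulty does not arise for a single vector $z$.  We split $z$ inside
the joint kernel of the penalties that annihilate it.  In each penalty, the
energy of the pieces is then a finite multiple of the energy of $z$, and the
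resulting estimate holds for all weights.  It remains to make the multiple
independent of $z$, and for that it is enough to treat one vector of each sign
pattern.

\paragraph{Contributions} The paper contains the following.
\begin{enumerate}
 \item We prove the full characterization
 (Theorem~\ref{thm:characterization}) from the classical additive Schwarz
 identity and one elementary subtraction lemma (Lemma~\ref{lem:greedy}).  Both
 are proved here.
 \item The same construction gives every vector a weight-independent
 decomposition that is stable in each component energy
 (Corollary~\ref{cor:common}).  The classical componentwise sufficient
 condition thus becomes necessary as well, once the decomposition is allowed to
 depend nonlinearly on the vector.
 \item We recover the failure rate of~\cite[Theorems~5 and~8]{bhattacharjee}
 and show that its limit is approached monotonically (Theorem~\ref{thm:rate}).
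\end{enumerate}
Sections~\ref{sec:classical} and~\ref{sec:proof} contain the whole proof of the
characterization.  Section~\ref{sec:quantitative} treats the other two items
and is not needed for it.

\section{Related work}\label{sec:related}

The variational formula for an additive preconditioner is
standard~\cite{xu,xuzikatanov,toselli}.  For one penalty, local decomposition
of the kernel goes back to Sch\"oberl~\cite{schoberl} and to Lee, Wu, Xu, and
Zikatanov~\cite{lwxz}.  Lee and Park~\cite{leepark} give parameter-uniform
estimates for a sum of two singular operators.  The step of multiplying
componentwise estimates by the weights and adding them is also classical;
following~\cite{bhattacharjee}, we credit it to Hackbusch~\cite{hackbusch}.

The characterization, the rate constant, and the problem in
Example~\ref{ex:median} are due to Bhattacharjee~\cite{bhattacharjee}, whose
proof of the characterization is the only one we know.  There, necessity passes
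through a pseudoinverse representation of a decomposition cost and a
generalized eigenvalue.  Sufficiency covers the parameter orthant by ordering
cones, constructs on each cone a right inverse adapted to a flag of kernels,
applies a domination lemma for semidefinite forms along the flag, and
recombines the estimates by telescoping the weights.  The proof below uses none
of these steps.

Our subtraction step is borrowed from network flows and linear programming.  It
is the step that decomposes a flow into paths and cycles~\cite{fordfulkerson}
and, more generally, a vector into a conformal sum of elementary
vectors~\cite{rockafellar}; see also~\cite[Lemma~2.1]{env}.  We need less than
that theory provides, since any representative of a sign pattern will do and
minimal supports play no role.  Weight-independent bounds of a related kind are
known for weighted least squares~\cite{stewart,todd,forsgren}, and
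Rab~\cite{rab} compares vector-dependent decompositions with common linear
projections for families of Hilbert norms.  Our contribution is to observe that
the subtraction step reduces the joint-kernel criterion to a statement about
one vector at a time.

\section{The operator family}\label{sec:notation}

We work in the setting of~\cite{bhattacharjee}.  Let $n,m,s$ be positive
integers, $V=\R^n$, and $[m]=\{1,\ldots,m\}$.  For a symmetric positive
semidefinite matrix $H$, write $(u,v)_H=u^\top Hv$ and $\norm v_H^2=(v,v)_H$.
Signs, absolute values, and inequalities of vectors are taken entrywise.

\paragraph{Operators}
Fix a symmetric positive definite matrix $A_0$ and arbitrary real matrices
$K_1,\ldots,K_m$, each with $n$ columns, and let
\[
 A(\bt)=A_0+\sum_{j=1}^m\tau_jK_j^\top K_j,
 \qquad \bt\in[0,\infty)^m .
\]
With $K_0=A_0^{1/2}$ and $\tau_0=1$, the energy is
\begin{equation}\label{eq:energy}
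 \norm v_{A(\bt)}^2=\sum_{j=0}^m\tau_j\norm{K_jv}_2^2 .
\end{equation}
Stack $K_0,\ldots,K_m$ into one matrix $K\in\R^{r\times n}$.  It is injective
because $K_0$ is.

\paragraph{Subspaces}
Let $I_1,\ldots,I_s$ be matrices of full column rank whose ranges
$V_1,\ldots,V_s$ span $V$.  A \emph{decomposition} of $v$ is a tuple $(v_i)$
with $v_i\in V_i$ and $\sum_iv_i=v$.  The exact additive preconditioner is
given by
\[
 P(\bt)^{-1}=\sum_{i=1}^sI_i\bigl(I_i^\top A(\bt)I_i\bigr)^{-1}I_i^\top ,
\]
which is positive definite because the $V_i$ span $V$.  We usually write $A$
and $P$ for $A(\bt)$ and $P(\bt)$.  The eigenvalues of $P^{-1}A$ are positive,
and $\kappa(P^{-1}A)$ is the ratio of the largest to the smallest.

\paragraph{Joint kernels}
For $J\subseteq[m]$, let
\[
 \N_J=\bigcap_{j\in J}\ker K_j,
 \qquad
 \N_J^{\loc}=\sum_{i=1}^s(V_i\cap\N_J)\subseteq\N_J .
\]
For $J=\varnothing$, both spaces equal $V$.

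\section{The classical identity}\label{sec:classical}

The following standard fact turns a bound on the condition number into a
question about decompositions.  We include its proof for completeness.

\begin{proposition}[Additive Schwarz identity]\label{prop:identity}
For every $\bt$ and every $v\in V$,
\begin{equation}\label{eq:identity}
 \norm v_P^2=\min\Bigl\{\sum_i\norm{v_i}_A^2:
                 (v_i)\text{ is a decomposition of }v\Bigr\}.
\end{equation}
The constant $\Csd=\max_{v\ne0}\norm v_P^2/\norm v_A^2$ equals
$1/\lambda_{\min}(P^{-1}A)$, and
\begin{equation}\label{eq:kappa}
 \Csd\le\kappa(P^{-1}A)\le s\,\Csd .
\end{equation}
\end{proposition}

\begin{proof}
We have $P^{-1}A=\sum_iQ_i$, where $Q_i=I_i(I_i^\top AI_i)^{-1}I_i^\top A$ is
the $A$-orthogonal projector onto $V_i$.  Hence
$1\le\lambda_{\max}(P^{-1}A)\le s$.  Rayleigh's principle gives
$\lambda_{\min}(P^{-1}A)=1/\Csd$, and \eqref{eq:kappa} follows.

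Put $u=A^{-1}Pv$.  The vectors $u_i=Q_iu$ decompose $v$.  Every decomposition
$(v_i)$ of $v$, including $(u_i)$ itself, satisfies
$\sum_i(u_i,v_i)_A=(u,v)_A=\norm v_P^2$.  Therefore
$\sum_i\norm{v_i}_A^2=\norm v_P^2+\sum_i\norm{v_i-u_i}_A^2$, which proves
\eqref{eq:identity}.
\end{proof}

\section{Why finitely many vectors suffice}\label{sec:proof}

The only further tool we need involves neither the weights nor the subspaces.

\begin{lemma}[Greedy subtraction]\label{lem:greedy}
There is a finite set $Z\subset V\setminus\{0\}$, depending only on $K$, such
that every $v\in V$ is a sum $y_1+\cdots+y_k$ of $k\le r$ multiples of elements
of $Z$, with $|Ky_\ell|\le|Kv|$ for each $\ell$.
\end{lemma}

\begin{proof}
Call $\operatorname{sgn}(Kv)\in\{-1,0,1\}^r$ the pattern of $v$.  Form $Z$ by
choosing one vector for each nonzero pattern that occurs.  Given $v\ne0$, take
$z\in Z$ with the same pattern, and let $\alpha>0$ be the least of the ratios
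$(Kv)_p/(Kz)_p$ over the nonzero entries.  Each entry of $K(\alpha z)$, and
hence each entry of $K(v-\alpha z)$, lies between $0$ and the corresponding
entry of $Kv$.  Moreover, $K(v-\alpha z)$ has at least one more zero entry than
$Kv$.  Set $y_1=\alpha z$ and repeat with $v-\alpha z$.  After at most $r$
steps the remainder lies in $\ker K=\{0\}$.
\end{proof}

\begin{theorem}[Joint-kernel criterion~\cite{bhattacharjee}]
\label{thm:characterization}
The bound
\[
 \sup_{\bt\in[0,\infty)^m}\kappa\bigl(P(\bt)^{-1}A(\bt)\bigr)<\infty
\]
holds if and only if
\begin{equation}\label{eq:criterion}
 \N_J^{\loc}=\N_J\qquad\text{for every nonempty }J\subseteq[m].
\end{equation}
\end{theorem}

\begin{proof}
\emph{Necessity.}  Suppose that $\kappa(P^{-1}A)\le C$ for all $\bt$, and let
$v\in\N_J$.  Give the penalties in $J$ the weight $t$ and the others the weight
$0$, so that $\norm v_A=\norm v_{A_0}$.  By Proposition~\ref{prop:identity},
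$v$ has a decomposition $(v_i^t)$ with
\[
 \sum_i\norm{v_i^t}_{A_0}^2+t\sum_i\sum_{j\in J}\norm{K_jv_i^t}_2^2
 \le C\norm v_{A_0}^2 .
\]
The first sum shows that these decompositions are bounded, so along some
sequence $t\to\infty$ they converge to a decomposition of $v$.  The second
shows that every piece of the limit lies in $\N_J$.  Thus $v\in\N_J^{\loc}$.

\emph{Sufficiency.}  Take $Z$ from Lemma~\ref{lem:greedy}.  Each $z\in Z$ lies
in $\N_J=\N_J^{\loc}$ for $J=\{j\in[m]:K_jz=0\}$.  It therefore has a
decomposition $(z_i)$ such that $K_jz_i=0$ for all $i$ whenever $K_jz=0$.  As
there are finitely many pairs $(z,j)$, some constant $c$ satisfies
\begin{equation}\label{eq:test}
 \sum_i\norm{K_jz_i}_2^2\le c\,\norm{K_jz}_2^2
 \qquad(z\in Z,\ 0\le j\le m).
\end{equation}
Now let $\bt$ be arbitrary.  Multiplying \eqref{eq:test} by $\tau_j$, summing
over $j$, and using \eqref{eq:identity} gives
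$\norm z_P\le\sqrt c\,\norm z_A$ for $z\in Z$.  Write any $v\in V$ as
$y_1+\cdots+y_k$ by Lemma~\ref{lem:greedy}.  Then
$\norm{y_\ell}_A\le\norm v_A$ by \eqref{eq:energy}, so
\[
 \norm v_P\le\sum_\ell\norm{y_\ell}_P
 \le\sqrt c\,\sum_\ell\norm{y_\ell}_A
 \le r\sqrt c\,\norm v_A .
\]
By \eqref{eq:kappa}, $\kappa(P^{-1}A)\le sr^2c$, and this bound does not depend
on $\bt$.
\end{proof}

\section{Common decompositions and the failure rate}\label{sec:quantitative}

We add one quantitative statement for each outcome of the test
\eqref{eq:criterion}.

\subsection{When the criterion holds}

A closer look at the subtraction replaces $r^2$ by $n$ and exhibits the
decomposition behind the estimate.

\begin{corollary}[One decomposition for all weights]\label{cor:common}
Assume \eqref{eq:criterion}, and let $c$ be as in \eqref{eq:test}.  Then every
$v\in V$ has a decomposition with
\begin{equation}\label{eq:common}
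 \sum_i\norm{K_jv_i}_2^2\le nc\,\norm{K_jv}_2^2\qquad(0\le j\le m),
\end{equation}
and $\kappa(P^{-1}A)\le snc$ for all $\bt$.  Conversely, if every $v$ has a
decomposition satisfying \eqref{eq:common} for some finite $c$, then
\eqref{eq:criterion} holds.
\end{corollary}

\begin{proof}
Let $y_1,\ldots,y_k$ be the vectors constructed in the proof of
Lemma~\ref{lem:greedy}.  An entry cleared at step $\ell$ is nonzero in
$Ky_\ell$ and zero in $Ky_{\ell+1},\ldots,Ky_k$.  Hence the $y_\ell$ are
linearly independent, and $k\le n$.  Every nonzero entry of $Ky_\ell$ has the
sign of the corresponding entry of $Kv$, so
$\sum_\ell\norm{K_jy_\ell}_2^2\le\norm{K_jv}_2^2$.  Scale the decompositions in
\eqref{eq:test} to decompositions $(y_{\ell,i})_i$ of the $y_\ell$, and put
$v_i=\sum_\ell y_{\ell,i}$.  By the Cauchy--Schwarz inequality,
\[
 \sum_i\norm{K_jv_i}_2^2
 \le n\sum_\ell\sum_i\norm{K_jy_{\ell,i}}_2^2
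 \le nc\sum_\ell\norm{K_jy_\ell}_2^2
 \le nc\,\norm{K_jv}_2^2 .
\]
Summing with the weights $\tau_j$ and applying
Proposition~\ref{prop:identity} bounds the condition number.  Conversely, if
$v\in\N_J$, then \eqref{eq:common} forces $v_i\in\N_J$ for every $i$.
\end{proof}

The map $v\mapsto(v_i)$ cannot always be chosen linear.  The next problem is
the counterexample in~\cite[Example~10]{bhattacharjee}, and for it a nonlinear
choice can be written down directly.

\begin{example}[Splitting by the median]\label{ex:median}
For $v=(a,b)^\top\in\R^2$, let $K_0v=v$, $K_1v=b$, $K_2v=a$, and $K_3v=a-b$.
Let $V_1,V_2,V_3$ be spanned by $e_1$, $e_2$, and $e_1+e_2$.  With $\mu$ the
median of $0,a,b$, use the decomposition
\[
 v=(a-\mu)e_1+(b-\mu)e_2+\mu(e_1+e_2).
\]
The median lies between any two of the three numbers, so
\[
 (b-\mu)^2+\mu^2\le b^2,\qquad
 (a-\mu)^2+\mu^2\le a^2,\qquad
 (a-\mu)^2+(b-\mu)^2\le(a-b)^2 .
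\]
These are the cases $j=1,2,3$ of \eqref{eq:common} with $1$ in place of $nc$,
and the first two add up to the case $j=0$.  Thus
$\lambda_{\min}(P^{-1}A)\ge1$.  As a sum of three rank-one projectors,
$P^{-1}A$ has trace $3$.  This gives $\kappa(P^{-1}A)\le2$, the bound found
in~\cite{bhattacharjee} by a determinant calculation.
\end{example}

\subsection{When the criterion fails}

Fix a nonempty $J\subseteq[m]$.  Give the penalties in $J$ a common weight $t$
and keep the other weights fixed.  The operator becomes $A(t)=\bar A+tA_J$,
where $\bar A$ is positive definite and $A_J=\sum_{j\in J}K_j^\top K_j$.  Write
$P(t)$, $\Csd(t)$, and $\kappa(t)$ for the corresponding quantities.  As
in~\cite{bhattacharjee}, define
\[
 \eta_J(v)=\min\sum_i\norm{v_i}_{A_J}^2,
 \qquad
 \gamma_J=\sup\{\eta_J(v):v\in\N_J,\ \norm v_{\bar A}\le1\},
\]
where the minimum runs over the decompositions of $v$.  It is attained, because
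it is the squared distance from the origin to the affine space of tuples
$(A_J^{1/2}v_i)_i$.  Hence $\eta_J$ vanishes exactly on $\N_J^{\loc}$, and
$\gamma_J=0$ exactly when $\N_J^{\loc}=\N_J$.

\begin{theorem}[Monotone failure rate]\label{thm:rate}
The quotient $\Csd(t)/t=1/\bigl(t\,\lambda_{\min}(P(t)^{-1}A(t))\bigr)$ is
nonincreasing for $t>0$ and tends to $\gamma_J$ as $t\to\infty$.  Consequently
$\kappa(t)\ge\gamma_Jt$ for all $t\ge0$, and
$\limsup_{t\to\infty}\kappa(t)/t\le s\gamma_J$.  If $\gamma_J=0$, then
$\kappa(t)$ is bounded.
\end{theorem}

\begin{proof}
By \eqref{eq:identity}, the continuous functions
\[
 f_t(v)=t^{-1}\norm v_{P(t)}^2
 =\min\sum_i\bigl(t^{-1}\norm{v_i}_{\bar A}^2+\norm{v_i}_{A_J}^2\bigr)
\]
decrease pointwise to $\eta_J$ as $t\to\infty$.  The compact sets
$B_t=\{v:\norm v_{A(t)}\le1\}$ decrease to
$B=\{v\in\N_J:\norm v_{\bar A}\le1\}$.  Hence $\Csd(t)/t=\max_{B_t}f_t$ is
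nonincreasing, with a limit $g\ge\gamma_J$.  The sets
$\{v\in B_t:f_t(v)\ge g\}$ are nonempty, compact, and nested, so they have a
common point $v$.  Then $v\in B$ and $\eta_J(v)\ge g$, which gives
$g=\gamma_J$.  The estimates for $\kappa(t)$ follow from \eqref{eq:kappa}.  The
last assertion is Theorem~\ref{thm:characterization} for the base matrix
$\bar A$ and the single penalty $A_J$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The joint-kernel criterion says that each individual vector has a decomposition
that is stable for all weights.  One vector of each sign pattern controls all
the others, so the stability constant is automatically uniform.  The orderings
and flags of the original proof serve to obtain linear splittings, which the
additive Schwarz identity does not require.

\paragraph{Limitations}
Like the original theorem, the result concerns a fixed finite-dimensional space
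and asserts no uniformity under mesh refinement.  The set $Z$ can be
exponentially large, and the bound in Corollary~\ref{cor:common} contains the
dimension $n$.  For numerical evaluation with few penalties, the
generalized-eigenvalue bound of~\cite[Corollary~13]{bhattacharjee} remains the
more practical one.

\end{document}
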